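# The Price of Hubs in Covariate Regularized Community Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan and Sarkar combine a sparse network with node covariates through a semidefinite program. Their theory uses an upper bound on the entries of the matrix variable, which they regard as a convenience and omit in their implementation. In this paper, we ask what this cap does and how far it can be relaxed. We show that a loose cap lets high degree nodes impose an explicit penalty on the trace. At bounded degree, once the cap is relaxed by any diverging factor, no choice of the tuning parameter estimates the clustering matrix better than the covariates alone can. For tuning parameters below a sharp threshold the solution is uninformative. Without a cap, spectral clustering of that solution puts almost all nodes in one cluster. For the planted partition model we find the critical cap, and the exact error exponent as a function of the cap. This exponent decreases continuously from the minimax value to zero. In particular, with a fixed ratio of edge probabilities, the uncapped Peng–Wei relaxation becomes consistent when the signal eigenvalue crosses $\sqrt{2\log n/\log\log n}$.

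## 1 Introduction

Community detection in a sparse network is complicated by hubs, the rare nodes whose degree is far above average. Hubs determine the largest eigenvalues of the adjacency matrix (Krivelevich and Sudakov, 2003; Benaych-Georges et al., 2019), and the corresponding eigenvectors localize around them (Alt et al., 2023). Semidefinite programs (SDPs) are attractive in part because they resist this effect (Guédon and Vershynin, 2016; Montanari and Sen, 2016).

Yan and Sarkar (2021) extend the SDP approach to networks with covariates. They add a multiple of a kernel matrix to the adjacency matrix and optimize over the relaxation of Peng and Wei (2007), which needs no knowledge of the cluster sizes. Their theorems assume in addition that every entry of the matrix variable is at most the reciprocal of the smallest cluster size. They suggest that any lower bound on this size can be used instead, and they drop the constraint when solving the program. It is therefore natural to ask whether the program that is run behaves like the one that is analyzed, and if not, where the two part ways.

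Existing work gives sufficient conditions. Yan et al. (2018) prove exact recovery without a cap when the degree is at least logarithmic. Giraud and Verzelen (2019) apply the relaxation to the squared adjacency matrix, add a cap below logarithmic degree, and obtain exponential error bounds with an unspecified constant in the exponent. Sharp exponents are known for graph SDPs with a fixed diagonal (Fei and Chen, 2020; Guo et al., 2026), and for the Peng–Wei relaxation on Gaussian mixtures (J. Chen and Yang, 2026). To our knowledge, it has not been shown that a cap is necessary, nor how accuracy depends on it.

Here we answer both questions. The trace of the matrix variable is fixed, and the program can spend it on clusters or on hubs. The cap determines how rare a hub can be and still be useful. This sets a price per unit of trace, which we compute to first order. Structure worth less than this price disappears from the solution. A large weight on the covariates can outbid the hubs, but it also overwhelms a network of bounded degree.

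Section 2 describes the model and the family of programs. Section 3 contains the results, and Section 4 discusses their scope. All proofs are in the appendix.

## 2 Problem Setup

Let $C_1,\dots,C_r$ partition $n$ nodes, where $r\ge2$ is fixed and $m_k=|C_k|$ satisfies $m_k/n\to\pi_k>0$. Let $Z$ be the membership matrix and $m_{\min}=\min_km_k$. The target is the normalized clustering matrix $X_0=Z\,\mathrm{diag}(1/m_1,\dots,1/m_r)Z^T$. The adjacency matrix $A$ is symmetric, has zero diagonal, and has independent entries above the diagonal:

$$\text{(Graph Model)}\qquad \mathbb P(A_{ij}=1)=B_{k\ell}\quad\text{for } i\in C_k,\ j\in C_\ell,\ i\ne j.$$

We put $\bar A=ZBZ^T$ and $d=n\max_{k,\ell}B_{k\ell}$, and assume throughout that $1\le d=o(\log n)$. The covariates are independent of each other and of $A$:

$$\text{(Covariate Model)}\qquad Y_i\sim\nu_k\quad\text{for } i\in C_k.$$

The $\nu_k$ are fixed laws on $\mathbb R^p$. We assume only that the support of $\nu=\sum_k\pi_k\nu_k$ has more than $r$ points, as it does for a Gaussian mixture. The kernel matrix is $K_{ij}=\exp(-\eta\|Y_i-Y_j\|^2)$, with $\eta$ in a fixed compact subset of $(0,\infty)$.

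**Notation.** Let $E_n=\mathbf 1\mathbf 1^T$ and $\Pi=I-E_n/n$. We write $\|M\|$ for the operator norm and $\theta_k(M)$ for the $k$-th largest eigenvalue, and put $|M|_1=n^{-1}\sum_{i,j}|M_{ij}|$. For a matrix $V$ with rows $v_i$, let $\|V\|_{2,1}=\sum_i\|v_i\|$. We abbreviate "with probability tending to one" as w.h.p.

### 2.1 Optimization Framework

For $n/m_{\min}\le\kappa\le n$, define

$$\mathcal G_\kappa=\{X\succeq0:\ 0\le X_{ij}\le\kappa/n,\ X\mathbf 1=\mathbf 1\},\qquad \mathcal F_\kappa=\{X\in\mathcal G_\kappa:\ \operatorname{tr}X=r\}.$$

Every $X\in\mathcal G_\kappa$ is doubly stochastic, so $X\preceq I$. We study

$$\hat X\in\arg\max_{X\in\mathcal F_\kappa}\langle M,X\rangle,\qquad M=A+\frac\lambda nK,\qquad\lambda\ge0.\tag{1}$$

Yan and Sarkar analyze $\kappa=n/m_{\min}$ with constant $\lambda$. They implement $\kappa=n$, where the cap is vacuous. Our w.h.p. statements hold simultaneously for all maximizers, all $\eta$, and all $\lambda$ in the stated range. They therefore cover data-driven tuning of $\lambda$, such as the eigengap rule.

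**Definition 1.** The *hub price* is the solution $\rho>\sqrt d$ of

$$\rho^2\log(\rho^2/d)=\log\kappa.\tag{2}$$

The cap is *loose* if $\log\kappa/d\to\infty$, or equivalently $\rho^2/d\to\infty$.

Roughly a fraction $1/\kappa$ of the nodes have degree $\rho^2$, and a star of that degree has top eigenvalue $\rho$. The choice $\kappa=n$ is always loose. At bounded degree every $\kappa\to\infty$ is loose, and $\rho^2\sim\log\kappa/\log\log\kappa$.

We compare the price with the signal in the graph and with the combined signal,

$$\gamma=\|\Pi\bar A\Pi\|,\qquad S_\lambda=\Pi(\bar A+\lambda K/n)\Pi.$$

## 3 Main Results

We begin with an informal statement.

*Main theorem (informal): At bounded degree, if $\kappa\to\infty$, then for every tuning parameter $\hat X_{ij}$ is essentially a function of $(Y_i,Y_j)$. Its error is at least the Bayes risk of the covariates alone.*

Analyses of (1) usually start from the inequality $\langle M,\hat X\rangle\ge\langle M,X_0\rangle$. This says little when $\hat X$ is far from $X_0$, so we use a different consequence of optimality. Write

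$$\hat X=E_n/n+VV^T,\qquad V^T\mathbf 1=0,\qquad\|V\|_F^2=r-1,$$

and let $v_i$ be the rows of $V$.

**Lemma 1.** *Let $M$ be any symmetric matrix, let $2(r+1)\le\kappa\le n$, and let $\hat X$ maximize $\langle M,X\rangle$ over $\mathcal F_\kappa$. There is a real number $\beta$ such that*

$$\langle M,X\rangle-\beta\operatorname{tr}X\le\langle M,\hat X\rangle-\beta r\qquad\text{for all }X\in\mathcal G_\kappa,\tag{3}$$

$$\beta\|v_i-v_j\|\le\|(MV)_i-(MV)_j\|\qquad\text{for all }i,j.\tag{4}$$

**Remark 1.** Inequality (4) plays the role of an eigenvector equation, and it holds whichever entrywise constraints are active. It is useful when $\beta$ is large. The next lemma shows that both the hubs and the covariates make it so.

**Lemma 2.** *Suppose the cap is loose and fix $\epsilon>0$. W.h.p., for all $\lambda\ge0$, every $\beta$ satisfying (3) for the program (1) obeys*

$$\beta\ge(1-\epsilon)\rho,\qquad\lambda\le C(\beta+\gamma),$$

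*where $C$ depends only on $r$, $\nu$ and the range of $\eta$.*

Our benchmark is the following. Let $(z,Y)$ and $(z',Y')$ be independent, with $z\sim\pi$ and $Y\sim\nu_z$, and likewise for the second pair. Put

$$\chi=\mathbf 1\{z=z'\}/\pi_z,\qquad\mathcal E_{\rm cov}=\mathbb E\operatorname{Var}(\chi\mid Y,Y').$$

This is the limiting Bayes risk for estimating a random entry of $nX_0$ from the two covariates, with the model known. It is positive unless the $\nu_k$ are mutually singular.

**Theorem 1.** *Suppose the cap is loose and $\gamma=o(\rho)$. Both conditions hold if $d=O(1)$ and $\kappa\to\infty$. For every $\epsilon>0$ there is a finite partition of $\mathbb R^p$, independent of $n$, with the following property. Let $Q$ be the $n\times n$ matrix that averages over nodes whose covariates lie in the same cell. Then w.h.p., for all $\lambda\ge0$,*

$$|\hat X-Q\hat XQ|_1\le\epsilon\qquad\text{and}\qquad\|\hat X-X_0\|_F^2\ge\mathcal E_{\rm cov}-\epsilon.$$

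**Remark 2 (Comparison with prior work).** With $\kappa=n/m_{\min}$ and $\lambda=0$, Proposition 1 of Yan and Sarkar (2021) makes $\|\hat X-X_0\|_F^2$ arbitrarily small when the graph signal is a large enough constant. Theorem 1 shows that, in the same loss and for overlapping covariates, this gain is lost when the cap is relaxed by a factor that diverges however slowly.

### 3.1 Result on the Tuning Parameter

The weight on the covariates must be large for the solution to contain any structure at all.

**Theorem 2.** *Suppose the cap is loose and fix $\epsilon\in(0,1)$. The following hold w.h.p.*

*(a) For all $\lambda$ with $\|S_\lambda\|\le(1-\epsilon)\rho$,*

$$|\hat X-E_n/n|_1=o(1)\qquad\text{and}\qquad\|\hat X-X_0\|_F^2\ge r-1-o(1).$$

*(b) Assume $B\succeq0$ or $\gamma=o(\rho)$. For all $\lambda$ with $\|S_\lambda\|\ge(1+\epsilon)\rho$, we have $|\hat X-E_n/n|_1\ge c$, where $c>0$ is a constant.*

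The value $r-1$ is the error of the trivial estimate $E_n/n$. For the uncapped program at bounded degree, the transition is at

$$\lambda\cdot\frac{\|\Pi K\Pi\|}{n}\sim\sqrt{\frac{\log n}{\log\log n}}.$$

Since $\|\Pi K\Pi\|\le n$, every constant $\lambda$ is eventually below it.

### 3.2 Result on Cluster Labels

A nearly constant matrix could still have informative eigenvectors, so Theorem 2 does not settle what happens after rounding. Yan and Sarkar round by spectral clustering: they minimize the $k$-means cost, with $r$ groups, over the rows of the matrix of top $r$ eigenvectors of $\hat X$.

**Theorem 3.** *Let $d=O(1)$ and $\kappa=n$, and fix $\epsilon\in(0,1)$. There is $c>0$ such that w.h.p., for all $\lambda$ with $\|S_\lambda\|\le(1-\epsilon)\rho$, spectral clustering of $\hat X$ puts all but $n^{1-c}$ nodes in a single group.*

This applies to every constant $\lambda$, however well separated the communities are in either source.

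### 3.3 Result on the Graph Alone

We now measure the cost of a cap at which the program still succeeds. Take $\lambda=0$ and the planted partition model

$$m_k=n/r,\qquad B_{kk}=a/n,\qquad B_{k\ell}=b/n\quad(k\ne\ell),$$

where $a>b$ and $b/a$ is bounded away from zero. Then $d=a$ and $\gamma=(a-b)/r$. Define

$$\psi(s)=\frac ar(e^{-s}-1)+\frac br(e^s-1),\qquad\mathcal I(t)=\sup_{s\ge0}\{-st-\psi(s)\}.$$

The function $\mathcal I$ is the lower tail rate of a node's *margin*, its number of neighbors in its own cluster minus its number in a given other cluster. It decreases from $\mathcal I(0)=(\sqrt a-\sqrt b)^2/r$ to $\mathcal I(\gamma)=0$.

**Theorem 4.** *Suppose $\gamma^2/d\to\infty$ and $\rho\le(1-\epsilon)\gamma$ for a fixed $\epsilon>0$. If the cap is loose, then w.h.p.*

$$\|\hat X-X_0\|_F^2=\exp\{-(1+o(1))\,\mathcal I(\rho)\}.$$

*The upper bound also holds when the cap is not loose.*

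Define the critical cap $\kappa_*$ by

$$\log\kappa_*=\gamma^2\log(\gamma^2/d).$$

When $\gamma^2/d\to\infty$, equation (2) shows that $\log\kappa/\log\kappa_*\to x$ is equivalent to $\rho/\gamma\to\sqrt x$. Theorems 2(a) and 4, with the estimates (13) on $\mathcal I$, then give the following.

**Corollary 1.** *In this model, suppose $\gamma^2/d\to\infty$ and $\log\kappa/\log\kappa_*\to x\in[0,\infty]$. The following hold w.h.p.*

1. *If $x=0$, then $\|\hat X-X_0\|_F^2\le\exp\{-(1-o(1))(\sqrt a-\sqrt b)^2/r\}$.*
2. *If $0<x<1$, the exact error exponent is $\mathcal I(\sqrt x\,\gamma)$. When $b/a\to1$, this is asymptotic to $(1-\sqrt x)^2\,\mathcal I(0)$.*
3. *If $x>1$, then $|\hat X-E_n/n|_1=o(1)$.*

*For the uncapped program with $a/b$ fixed, the transition between $\hat X\approx X_0$ and $\hat X\approx E_n/n$ is at*

$$\frac{a-b}{r}\sim\sqrt{\frac{2\log n}{\log\log n}}.$$

Spectral clustering misclassifies at most $64\max_km_k\,\|\hat X-X_0\|_F^2$ nodes (Yan and Sarkar, 2021, Theorem 2 of the arXiv version). In case 1 it therefore attains the minimax exponent of Zhang and Zhou (2016), for any fixed $r$.

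**Remark 3 (Comparison with prior work).** The guarantee of Yan et al. (2018) for the uncapped program concerns exact recovery and needs logarithmic degree. Corollary 1 places the consistency threshold of that program at a much lower degree, with its constant. Fei and Chen (2020) obtain the exponent $\mathcal I(0)$ for two communities and a fixed diagonal. Guo et al. (2026) find a margin rate evaluated at a shifted point, also for a fixed diagonal. Their shift comes from bulk noise with logarithmically many communities, whereas ours comes from hubs and is set by the cap.

Our upper bound borrows two ideas. One is the product form of the dual certificates of Iguchi et al. (2017) and X. Chen and Yang (2021). The other is the use of a certificate beyond exact recovery, due to Fei and Chen (2020) and developed for the Peng–Wei relaxation by J. Chen and Yang (2026). Like Guo et al., we derive the lower bound from a feasible matrix that improves on $X_0$.

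## 4 Discussion

We have shown that the cap in (1) is a regularizer which cannot be dropped in sparse graphs. It can, however, be very generous. In the setting of Corollary 1, any cap with $\log\kappa=O(d)$ keeps the minimax exponent. A cap that is exponential in the degree is therefore safe, and accurate knowledge of the cluster sizes is not needed.

The results are asymptotic, and $\rho$ grows slowly with $n$. They do not conflict with the good performance reported by Yan and Sarkar on networks of up to a thousand nodes. Theorem 1 and the lower bound in Theorem 4 concern the matrix $\hat X$. We prove failure of the rounded labels only in the regime of Theorem 3, and elsewhere post-processing may recover more. We also leave open the critical window $\|S_\lambda\|\sim\rho$.

## References

Alt, J., Ducatez, R. and Knowles, A. (2023). Poisson statistics and localization at the spectral edge of sparse Erdős–Rényi graphs. *Ann. Probab.* 51.

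Benaych-Georges, F., Bordenave, C. and Knowles, A. (2019). Largest eigenvalues of sparse inhomogeneous Erdős–Rényi graphs. *Ann. Probab.* 47.

Chen, J. and Yang, Y. (2026). Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677.

Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inform. Theory* 67.

Fei, Y. and Chen, Y. (2020). Achieving the Bayes error rate in synchronization and block models by SDP, robustly. *IEEE Trans. Inform. Theory* 66. arXiv:1904.09635.

Giraud, C. and Verzelen, N. (2019). Partial recovery bounds for clustering with the relaxed K-means. arXiv:1807.07547.

Guédon, O. and Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields* 165.

Guo, S., Fang, E. X. and Lu, J. (2026). Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303.

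Iguchi, T., Mixon, D. G., Peterson, J. and Villar, S. (2017). Probably certifiably correct k-means clustering. *Math. Program.* 165.

Krivelevich, M. and Sudakov, B. (2003). The largest eigenvalue of sparse random graphs. *Combin. Probab. Comput.* 12.

Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures Algorithms* 51. arXiv:1506.00669.

Montanari, A. and Sen, S. (2016). Semidefinite programs on sparse random graphs and their application to community detection. *Proc. STOC*.

Peng, J. and Wei, Y. (2007). Approximating K-means-type clustering via semidefinite programming. *SIAM J. Optim.* 18.

Yan, B. and Sarkar, P. (2021). Covariate regularized community detection in sparse graphs. *J. Amer. Statist. Assoc.* 116. arXiv:1607.02675.

Yan, B., Sarkar, P. and Cheng, X. (2018). Provable estimation of the number of blocks in block models. *Proc. AISTATS*. arXiv:1705.08580.

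Zhang, A. Y. and Zhou, H. H. (2016). Minimax rates of community detection in stochastic block models. *Ann. Statist.* 44.

## A Background materials on hubs

In the proofs, $c$ and $C$ denote positive constants. They may depend on the fixed model parameters and on the $\epsilon$ in the statement being proved, but not on $n$, $\lambda$ or the auxiliary parameter $\delta$. For a loose cap, $d=o(\rho^2)$ and $\rho^2=o(\log\kappa)$. Hence $e^{O(\rho^2)}=\kappa^{o(1)}$, and fixed powers of $\rho$ and $d$ are also $\kappa^{o(1)}$.

We use the following concentration result.

**Lemma 3 (Le et al., 2017, Theorem 2.1).** *With probability at least $1-1/n$ the following holds. Take any set of at most $10n/d$ nodes and reduce the weights of the edges incident to them in any way. If the resulting graph has adjacency matrix $A^0$ and maximal degree $d'$, then $\|A^0-\mathbb EA\|\le C(\sqrt d+\sqrt{d'})$ for an absolute constant $C$.*

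The next lemma identifies $\rho$ from both sides. Part (a) follows the star decomposition idea of Krivelevich and Sudakov (2003).

**Lemma 4.** *Suppose the cap is loose, and fix $x>0$ and $\epsilon\in(0,1)$. The following hold w.h.p.*

*(a) We can write $A=A'+A''$, where $A''$ is the adjacency matrix of a subgraph and*

$$\|A'-\bar A\|\le(\sqrt x+\epsilon)\rho,\qquad\sum_{i,j}A''_{ij}\le n\kappa^{-x+\epsilon}.$$

*(b) There is $X^\star\in\mathcal G_\kappa$ with $\rho^4\le\operatorname{tr}X^\star\le\rho^4+1$ and $\langle A,X^\star\rangle\ge(1-\epsilon)\rho^5$.*

*Proof.* (a) Let $d_i$ be the degree of node $i$. For $t\ge d$ we have $\mathbb P(d_i\ge t)\le(ed/t)^t$. Also $\mathbb E[d_i\mathbf 1\{d_i>t\}]\le d\,\mathbb P(d_i>t-1)$. By (2) and Markov's inequality, for each fixed $y>0$, w.h.p.

$$\sum_id_i\mathbf 1\{d_i>y\rho^2\}\le n\kappa^{-y+o(1)}.\tag{5}$$

Fix a small $\delta>0$ and let $L=\{i:d_i>\delta\rho^2\}$. Let $G_L$ consist of the edges that touch $L$, and let $A^0$ be the adjacency matrix of the other edges. By (5), $|L|\le10n/d$. Lemma 3 and $\|\bar A-\mathbb EA\|\le d/n$ give $\|A^0-\bar A\|\le C\sqrt\delta\,\rho$.

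Call an edge of $G_L$ *pendant* if one of its endpoints has degree one in $G_L$, and *inner* otherwise. The pendant edges form disjoint stars. Put into $A''$ those that touch a node with $d_i>x\rho^2$. By (5) there are at most $n\kappa^{-x+o(1)}$ of them. The remaining pendant edges form a matrix of norm at most $\sqrt x\,\rho$.

Let $s_i$ count the inner edges at $i$. In the graph with $i$ deleted, let $O_i$ be the set of endpoints of edges that touch a node of degree greater than $\delta\rho^2/2$. If $ij$ is inner, then $j$ lies on a second edge of $G_L$, so $j\in O_i$. By (5), w.h.p. $|O_i|\le n\kappa^{-\delta/3}$ for all $i$. On this event,

$$s_i\le\tilde s_i:=\mathbf 1\{|O_i|\le n\kappa^{-\delta/3}\}\sum_{j\in O_i}A_{ij}.$$

The set $O_i$ is independent of the edges at $i$. Given $O_i$, the variable $\tilde s_i$ is thus a sum of independent Bernoulli variables, with mean at most $d\kappa^{-\delta/3}\le\kappa^{-\delta/4}$. With $k_0=\lceil4x/\delta\rceil$,

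$$\mathbb E[\tilde s_i\mathbf 1\{\tilde s_i>k_0\}]\le\mathbb E[\tilde s_i(\tilde s_i-1)\cdots(\tilde s_i-k_0)]\le\kappa^{-\delta(k_0+1)/4}\le\kappa^{-x}.$$

Put into $A''$ the inner edges at nodes with $s_i>k_0$. W.h.p. there are at most $n\kappa^{-x+o(1)}$ of them. The remaining inner edges form a matrix of norm at most $k_0=o(\rho)$. Altogether $\|A'-\bar A\|\le(\sqrt x+C\sqrt\delta+o(1))\rho$, and a small $\delta$ gives (a).

(b) Put $h=\lceil(1-\epsilon)\rho^2\rceil$ and $N=\lceil n\kappa^{-1+\epsilon/2}\rceil$, so that $Nh=o(n)$. We first find $N$ disjoint stars with $h$ leaves each. Choose disjoint sets $U,W$ of size $\lfloor m_{\min}/2\rfloor$ between which the edge probability is $d/n$. Examine the nodes of $U$ in turn. Whenever a node has at least $h$ unused neighbors in $W$, form a star with $h$ of them.

Until $N$ stars have been formed, at least half of $W$ is unused. Each step therefore succeeds with conditional probability at least

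$$(cd/h)^he^{-2d}=\kappa^{-1+\epsilon+o(1)}.$$

Since $|U|\kappa^{-1+\epsilon+o(1)}/N\to\infty$, comparison with a binomial variable gives $N$ stars w.h.p.

For star $s$, let $u_s$ be the unit vector equal to $1/\sqrt2$ at the center and $1/\sqrt{2h}$ at the leaves. Then $u_s^TAu_s\ge\sqrt h$. Set

$$\tau=\rho^4/N,\qquad X'=\tau\sum_su_su_s^T,\qquad y=\mathbf 1-X'\mathbf 1,\qquad X^\star=X'+\frac{yy^T}{\mathbf 1^Ty}.$$

We have $\tau\le\kappa^{1-\epsilon/2+o(1)}/n$. The row sums of $X'$ are at most $\tau(h+1)=o(1)$, and their total is at most $\rho^4(h+1)=o(n)$. Hence $y\in[0,1]^n$ and $\mathbf 1^Ty\ge n/2$. So $X^\star$ is positive semidefinite and doubly stochastic, with entries at most $\tau+2/n\le\kappa/n$. Its trace lies in $[\rho^4,\rho^4+1]$, and $\langle A,X^\star\rangle\ge\rho^4\sqrt h\ge(1-\epsilon)\rho^5$. ∎

We name two cases of part (a), for fixed $\delta\in(0,1)$.

- The *light decomposition* takes $x=\delta^2/4$ and $\epsilon=\delta^2/8$. It has $\|A'-\bar A\|\le\delta\rho$ and $\sum_{i,j}A''_{ij}\le n\kappa^{-\delta^2/8}$.
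- The *full decomposition* takes $x=1+\delta$ and $\epsilon=\delta/2$. It has $\|A'-\bar A\|\le(1+\delta)\rho$ and $\frac\kappa n\sum_{i,j}A''_{ij}\le\kappa^{-\delta/2}$.

## B Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The function $\Phi(t)=\max\{\langle M,X\rangle:X\in\mathcal G_\kappa,\ \operatorname{tr}X=t\}$ is concave. Its domain contains $1$, because of $E_n/n$. It contains $r+1$, because of a partition into $r+1$ nearly equal groups. So $\Phi$ has a supergradient $\beta$ at $r$, which is (3).

Let $e=e_i-e_j$ be a difference of coordinate vectors. For $t\in[0,1]$, the matrix $T=I-tee^T$ is symmetric and doubly stochastic, so $T\hat XT\in\mathcal G_\kappa$. Inserting this matrix in (3) and differentiating at $t=0$ gives $e^T(M-\beta I)\hat Xe\ge0$. Since $\hat Xe=VV^Te$, this reads

$$\beta\|v_i-v_j\|^2\le\langle(MV)_i-(MV)_j,\ v_i-v_j\rangle.$$

The Cauchy–Schwarz inequality gives (4). ∎

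A *$\delta$-partition* is a finite Borel partition of $\mathbb R^p$ in which one exceptional cell has $\nu$-mass at most $\delta$ and all other cells have diameter at most $\delta$. Cells of zero mass almost surely contain no covariates. W.h.p. every other cell contains $\Theta(n)$ of them, and the exceptional cell contains at most $2\delta n$.

*Proof of Lemma 2.* We may assume $\epsilon\le1/2$. Choose $r+1$ distinct points in the support of $\nu$. The Gaussian kernel is strictly positive definite, so their kernel matrix has least eigenvalue at least some $\sigma>0$, uniformly in $\eta$.

Take small disjoint balls around these points. W.h.p. we can select $\lfloor cn\rfloor$ nodes with covariates in each ball. If the balls are small enough, the compression of $K$ to the normalized indicators of these sets has least eigenvalue at least $\lfloor cn\rfloor\sigma/2$. Thus, for a constant $c_0>0$, w.h.p.

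$$\|\Pi K\Pi/n\|\ge\theta_{r+1}(K/n)\ge2c_0,\tag{6}$$

where the first inequality is by interlacing.

Since $K/n\succeq0$ has trace one, (6) gives $\langle K/n,X\rangle\le1-2c_0$ whenever $0\preceq X\preceq I$ and $\operatorname{tr}X\le r$. On the other hand, the averaging matrix $Q_0$ of a fixed $\delta_0$-partition satisfies

$$\langle K/n,Q_0\rangle\ge(1-2\delta_0)e^{-\eta\delta_0^2}\ge1-c_0$$

when $\delta_0$ is small. Its trace is therefore a constant $r_0>r$. Its entries are $O(1/n)$, so $Q_0\in\mathcal G_\kappa$.

Let $\bar d=\langle\bar A,E_n/n\rangle$. For $X\in\mathcal G_\kappa$ we have $\langle\bar A,X\rangle=\bar d+\langle\Pi\bar A\Pi,X\rangle$. A full decomposition then gives

$$|\langle A,X\rangle-\bar d|\le(\gamma+3\rho)\operatorname{tr}X.$$

Note that $\bar d,\gamma\le d\le\rho^2$. Apply (3) to $Q_0$, and to the matrix $X^\star$ of Lemma 4(b) with $\epsilon/2$ in place of $\epsilon$:

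$$\beta(r_0-r)\ge c_0\lambda-(r_0+r)(\gamma+3\rho),\tag{7}$$

$$\beta(\operatorname{tr}X^\star-r)\ge(1-\epsilon/2)\rho^5-C\rho^2-\lambda.$$

If $\lambda\le\rho^4$, the second inequality gives $\beta\ge(1-\epsilon)\rho$. If $\lambda>\rho^4$, then (7) gives $\beta\ge c\lambda\ge\rho$. In both cases $\rho\le2\beta$, so (7) also gives $\lambda\le C(\beta+\gamma)$. ∎

## C Proof of Theorem 1

Fix a small $\delta$, a $\delta$-partition with averaging matrix $Q$, and a light decomposition with the same $\delta$. Let $H$ be the set of nodes that touch an edge of $A''$, so that $|H|=o(n)$. By Lemma 2 and $\gamma=o(\rho)$, we have $\beta\ge\rho/2$ and $\lambda\le C\beta$.

Put $W=(A'-\bar A+\Pi\bar A\Pi)V$, with rows $w_i$. Then $\|W\|_F\le2\delta\rho\sqrt r$. Since $\Pi V=V$, the matrices $\bar AV$ and $\Pi\bar A\Pi V$ differ by a matrix with equal rows. Hence, for $i,j\notin H$,

$$(MV)_i-(MV)_j=w_i-w_j+\frac\lambda n\sum_l(K_{il}-K_{jl})v_l.$$

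We have $|K_{il}-K_{jl}|\le\sqrt\eta\,\|Y_i-Y_j\|$ and $\|V\|_{2,1}\le\sqrt{rn}$. If $i,j\notin H$ share a cell other than the exceptional one, (4) therefore gives

$$\|v_i-v_j\|\le\frac{2(\|w_i\|+\|w_j\|)}\rho+\frac{C\delta}{\sqrt n}.$$

Such pairs contribute at most $C\delta\sqrt n$ to $\sum_{i,j}Q_{ij}\|v_i-v_j\|$. The other pairs have total weight $\sum Q_{ij}\le3\delta n$. Since $\sum_{i,j}Q_{ij}\|v_i-v_j\|^2\le4r$, they contribute at most $\sqrt{12r\delta n}$ by Cauchy–Schwarz. Thus

$$\|V-QV\|_{2,1}\le\sum_{i,j}Q_{ij}\|v_i-v_j\|\le C\sqrt{\delta n}.$$

Now $\hat X-Q\hat XQ=(V-QV)V^T+QV(V-QV)^T$, so

$$|\hat X-Q\hat XQ|_1\le\frac2n\|V\|_{2,1}\|V-QV\|_{2,1}\le C\sqrt\delta.$$

The entries of $X_0$ are $O(1/n)$, so $\langle\hat X,X_0\rangle\le\langle\hat X,QX_0Q\rangle+C\sqrt\delta$. Using $\|X_0\|_F^2=r$ and completing the square,

$$\|\hat X-X_0\|_F^2\ge r-\|QX_0Q\|_F^2-C\sqrt\delta.$$

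Let $\mathcal A$ be the $\sigma$-field generated by the cells containing $Y$ and $Y'$. Apply the law of large numbers to the number of nodes of each cluster in each cell. This gives, in probability,

$$\|QX_0Q\|_F^2\to\mathbb E\big[\mathbb E(\chi\mid\mathcal A)^2\big]\le\mathbb E\big[\mathbb E(\chi\mid Y,Y')^2\big]=r-\mathcal E_{\rm cov},$$

where we used $\mathbb E\chi^2=r$. Taking $\delta$ small proves both claims. ∎

## D Proof of Theorem 2

Write $S=S_\lambda$. We first show that $V$ decays away from the hubs. Take any decomposition from Lemma 4(a). Let $H_0$ be the set of nodes touching an edge of $A''$, and let $H_k$ be the set of nodes within graph distance $k$ of $H_0$. Let $V^{(k)}$ be $V$ with its rows in $H_k$ replaced by zero. Put

$$h_k=|H_k|/n,\qquad g_k=\|V^{(k)}\|_F.$$

**Lemma 5.** *On the event of Lemma 2, for every $k\ge0$,*

$$g_{k+1}\le\frac{\|A'-\bar A\|\,g_k+\|SV\|_F}{\beta}+Cd\sqrt{h_{k+1}},\tag{8}$$

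$$\|SV\|_F\le\|S\|\,g_k+C\beta d\sqrt{h_k}.\tag{9}$$

*Proof.* For (8) we may assume $h_{k+1}\le1/2$, since $g_{k+1}\le\sqrt r$. Let $T$ be the complement of $H_{k+1}$. A node $i\in T$ touches no edge of $A''$ and has no neighbor in $H_k$, so $(AV)_i=(A'V^{(k)})_i$. Up to a common additive vector, the rows of $MV$ indexed by $T$ are therefore those of

$$W=(A'-\bar A)V^{(k)}-\bar A(V-V^{(k)})+SV.$$

Let $\bar v$ be the mean of the $v_i$ over $T$. Squaring (4) and summing over $i,j\in T$ gives

$$\beta^2\sum_{i\in T}\|v_i-\bar v\|^2\le\|W\|_F^2.$$

Since $\sum_{i\in T}v_i=-\sum_{i\in H_{k+1}}v_i$, we have $|T|\,\|\bar v\|^2\le2rh_{k+1}$. The columns of $\bar A$ indexed by $H_k$ form a matrix of Frobenius norm at most $d\sqrt{h_k}$, so $\|\bar A(V-V^{(k)})\|_F\le d\sqrt{rh_k}$. As $\beta,d\ge1$, this proves (8).

The entries of $S$ are at most $2(d+\lambda)/n$ in absolute value, so in the same way $\|S(V-V^{(k)})\|_F\le2(d+\lambda)\sqrt{rh_k}$. Lemma 2 gives $d+\lambda\le C\beta d$, and (9) follows. ∎

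*Proof of part (a).* Use the light decomposition with $\delta=\epsilon/4$, and the bound $\beta\ge(1-\epsilon/4)\rho$. Lemma 5 gives

$$g_{k+1}\le(1-\epsilon/2)g_k+Cd\sqrt{h_{k+1}}.$$

Consequently, for every $R$,

$$g_R\le\sqrt r\,(1-\epsilon/2)^R+Cd\sqrt{h_R},\qquad\frac{\|V\|_{2,1}}{\sqrt n}\le g_R+\sqrt{rh_R}.\tag{10}$$

By Markov's inequality, w.h.p. $\sum_id_i^2\le n\rho^4$. Since $|H_{k+1}|\le|H_k|+\sum_{i\in H_k}d_i$, Cauchy–Schwarz gives $h_{k+1}\le2\rho^2\sqrt{h_k}$. We have $h_0\le\kappa^{-c}$, so $d\sqrt{h_R}\to0$ for each fixed $R$.

Letting $n\to\infty$ and then $R\to\infty$ in (10) gives $\|V\|_{2,1}=o(\sqrt n)$. Therefore $|\hat X-E_n/n|_1\le\|V\|_{2,1}^2/n=o(1)$. Finally, the entries of $X_0-E_n/n$ are $O(1/n)$, so

$$\|\hat X-X_0\|_F^2\ge\|X_0-E_n/n\|_F^2-2\langle\hat X-E_n/n,\ X_0-E_n/n\rangle=r-1-o(1).\qquad∎$$

*Proof of part (b).* Put $s=\|S\|$. If $B\succeq0$, then $S\succeq0$, and (6) gives $s\ge\max(\gamma,2c_0\lambda)$. If $\gamma=o(\rho)$, we use $S\succeq-\gamma I$ and $2c_0\lambda\le s+\gamma$. In both cases $s=\theta_1(S)$ and $\gamma+\lambda\le Cs$.

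The matrix $\Pi\bar A\Pi$ is blockwise constant, so its entries are at most $\gamma/m_{\min}$ in absolute value. Hence $|S_{ij}|\le Cs/n$. A unit top eigenvector $u=Su/s$ therefore satisfies $u\perp\mathbf 1$ and $|u_i|\le C/\sqrt n$. For a small constant $\tau\in(0,1)$, the matrix $E_n/n+\tau uu^T$ lies in $\mathcal G_\kappa$.

Fix a small $\delta$. The light decomposition gives $u^TMu\ge s-2\delta\rho$, and Lemma 2 gives $\beta\ge(1-\delta)\rho$. By (3),

$$\langle M,\hat X-E_n/n\rangle\ge\tau u^TMu+\beta(r-1-\tau)\ge(r-1)\rho+\tau(s-\rho)-C\delta\rho.$$

The matrix $\hat X-E_n/n$ is positive semidefinite with trace $r-1$, and its entries are at most $\kappa/n$. So the full decomposition gives

$$\langle M,\hat X-E_n/n\rangle\le\langle S,\hat X-E_n/n\rangle+(1+\delta)(r-1)\rho+1.$$

Together these yield $Cs\,|\hat X-E_n/n|_1\ge\tau(s-\rho)-C\delta\rho$. Since $s\ge(1+\epsilon)\rho$, the right side is at least $cs$ when $\delta$ is small. ∎

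## E Proof of Theorem 3

**Step 1: growth of neighborhoods.** Let $b_k(i)$ count the nodes within distance $k$ of $i$. Given a breadth-first search up to distance $k$, the increment $b_{k+1}(i)-b_k(i)$ is a sum of independent Bernoulli variables with mean at most $d\,b_k(i)$. Such a sum exceeds $t$ with probability at most $2^{-t}$ once $t$ is at least six times its mean. A union bound over $i$ and $k\le n$ shows that w.h.p.

$$b_{k+1}(i)\le(1+6d)b_k(i)+3\log_2n\qquad\text{for all }i,k.$$

Hence there is a constant $L>1$ such that $|H_k|\le|H_0|L^k\log n$ for every $H_0$ and $k$.

**Step 2: a polynomial bound.** In (10) we now have $h_0\le n^{-c}$. Take $R=\lfloor c\log n/(2\log L)\rfloor$. By Step 1, (9) and (10), there is a constant $c_1\in(0,1)$ with

$$\|V\|_{2,1}\le n^{1/2-c_1},\qquad\|SV\|_F\le\beta n^{-c_1}.\tag{11}$$

**Step 3: localization.** Fix $\zeta\in(0,1/6)$. Use Lemma 4(a) with parameters $1-\zeta$ and $\zeta/8$, and the bound $\beta\ge(1-\zeta/8)\rho$. For this decomposition $|H_0|\le n^{9\zeta/8}$, and (8) and (11) give

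$$g_{k+1}\le(1-\zeta/4)g_k+n^{-c_1}+C\sqrt{h_{k+1}}.$$

Take $R=\lfloor\zeta\log n/\log L\rfloor$ and $H(\zeta)=H_R$. For some $c_\zeta>0$,

$$|H(\zeta)|\le n^{3\zeta},\qquad\sum_{i\notin H(\zeta)}\|v_i\|^2\le n^{-c_\zeta}.\tag{12}$$

The principal submatrix of $VV^T$ on $H(\zeta)$ has trace at least $r-3/2$ and eigenvalues in $[0,1]$. Its $(r-1)$-th eigenvalue is thus at least $n^{-3\zeta}/2$. By interlacing, and because $\zeta$ is arbitrary, $\theta_{r-1}(VV^T)\ge n^{-o(1)}$.

The top $r$ eigenvectors of $\hat X$ span $\mathbf 1$ and the columns of a matrix $U$ of $r-1$ top orthonormal eigenvectors of $VV^T$. We can write $U=VO$ with $\|O\|=\theta_{r-1}(VV^T)^{-1/2}\le n^{o(1)}$. Let $u_i$ be the rows of $U$ and put $H=H(c_1/6)$. By (11) and (12),

$$\|U\|_{2,1}\le n^{1/2-c_1+o(1)},\qquad|H|\le n^{c_1/2},\qquad\sum_{i\notin H}\|u_i\|^2=o(1).$$

**Step 4: rounding.** Rotations and constant columns do not affect the $k$-means cost. For groups $\hat C_k$ with averaging matrix $P$, the cost is

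$$\|U-PU\|_F^2=r-1-\sum_k\frac{\|\sum_{i\in\hat C_k}u_i\|^2}{|\hat C_k|}.$$

Suppose an optimal partition has two groups of size at least $n^{1-c_1}$. Merging them raises the cost by at most $\|U\|_{2,1}^2/n^{1-c_1}\le n^{-c_1+o(1)}$.

Let $P$ be the averaging matrix after the merge. It has rank at most $r-2$ on $\mathbf 1^\perp$, so the residual $F=U-PU$ satisfies

$$1\le\|F\|_F^2=\langle F,U\rangle\le r-1.$$

Rows outside $H$ contribute $o(1)$ to this inner product. By Cauchy–Schwarz, $\sum_{i\in H}\|F_i\|^2\ge(1-o(1))/(r-1)$. Some node therefore has $\|F_i\|^2\ge n^{-c_1/2}/r$. Making it a group of its own lowers the cost by at least this amount, which exceeds the cost of the merge.

This contradicts optimality. So at most one group has size $n^{1-c_1}$ or more, and the theorem holds with $c=c_1/2$. ∎

## F Proof of Theorem 4

Put $m=n/r$, $P^\perp=I-X_0$ and $J=\gamma^2/d$. Then $J\to\infty$ and $J\le\gamma\le d=o(\log n)$. Let $e_{i\ell}$ count the neighbors of $i$ in $C_\ell$. For $i\in C_k$ and $\ell\ne k$, the margin is $\xi_{i\ell}=e_{ik}-e_{i\ell}$.

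**Lemma 6.** *Uniformly for $-2\gamma\le t\le\gamma$,*

$$\mathcal I(t)\asymp(\gamma-t)^2/d,\qquad|\mathcal I'(t)|\le C\gamma/d,\tag{13}$$

*and $\mathcal I(t)=(1+o(1))\,r(\gamma-t)^2/(4a)$ if $b/a\to1$. Uniformly for $|t|\le\gamma$, we have $\mathbb P(\xi_{i\ell}\le t)=e^{-\mathcal I(t)+o(J)}$.*

*Proof.* We have $\psi'(0)=-\gamma$ and $\psi''\ge2\sqrt{ab}/r\ge cd$. The maximizer $s_t$ in the definition of $\mathcal I(t)$ solves $\psi'(s_t)=-t$, so $0\le s_t\le C\gamma/d$. On this range $\psi''\asymp d$, and $\psi''\sim2a/r$ if $b/a\to1$. The claims on $\mathcal I$ follow from $\mathcal I'(t)=-s_t$ and $\mathcal I''(t)=1/\psi''(s_t)$.

The margin $\xi$ is the difference of independent $\mathrm{Bin}(m-1,a/n)$ and $\mathrm{Bin}(m,b/n)$ variables. For bounded $s$, the function $\log\mathbb Ee^{-s\xi}$ and its first two derivatives agree with those of $\psi$ up to $O(d^2/n)=o(1)$. Chernoff's inequality gives the upper bound on the tail.

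For the lower bound, let $h=\gamma J^{-1/4}$ and tilt the law of $\xi$ by $e^{-s\xi}$ with $s=s_{t-h}$. The tilted mean is $t-h+o(1)$ and the tilted variance is $O(d)=o(h^2)$. So $[t-2h,t]$ has tilted probability $1-o(1)$, and

$$\mathbb P(\xi\le t)\ge\tfrac12e^{\psi(s)+s(t-2h)}=\tfrac12e^{-\mathcal I(t-h)-sh}=e^{-\mathcal I(t)-o(J)}.\qquad∎$$

We first assume that the cap is loose. Fix $0<\delta<\epsilon/4$.

**Step 1: an identity.** Put $\bar e_{k\ell}=m^{-1}\sum_{i\in C_k}e_{i\ell}$, which is symmetric in $k,\ell$. For $i\in C_k$ and $\ell\ne k$, define

$$\gamma_{k\ell}=\frac{\bar e_{kk}+\bar e_{\ell\ell}}2-\bar e_{k\ell},\qquad u_{i\ell}=\xi_{i\ell}-\frac{\bar e_{kk}-\bar e_{\ell\ell}}2.$$

The average of $u_{i\ell}$ over $C_k$ is exactly $\gamma_{k\ell}$. Since $\operatorname{Var}\bar e_{k\ell}=O(d/n)$, w.h.p. $|\gamma_{k\ell}-\gamma|\le1$ and $|u_{i\ell}-\xi_{i\ell}|\le1$ for all indices.

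Write $\sum^\times$ for the sum over ordered pairs $i\in C_k$, $j\in C_\ell$ with $k\ne\ell$. For $X\in\mathcal G_\kappa$, let

$$\Delta(X)=\frac1m{\sum}^\times X_{ij}=r-\langle X_0,X\rangle.$$

If $X\in\mathcal F_\kappa$, then $\Delta(X)=\operatorname{tr}(P^\perp X)$. In that case $\|X\|_F^2\le r$, so $\|X-X_0\|_F^2\le2\Delta(X)$.

For $i\in C_k$ and $j\in C_\ell$, the $(i,j)$ entry of $A-P^\perp AP^\perp$ is $(e_{i\ell}+e_{jk}-\bar e_{k\ell})/m$. Put $\alpha_i=(e_{ik}-\bar e_{kk}/2)/m$. The entry equals $\alpha_i+\alpha_j$ if $k=\ell$, and $\alpha_i+\alpha_j-(u_{i\ell}+u_{jk}-\gamma_{k\ell})/m$ otherwise. As $X-X_0$ has zero row sums, every $X\in\mathcal G_\kappa$ satisfies

$$\langle A,X-X_0\rangle=\langle P^\perp AP^\perp,X\rangle-\frac1m{\sum}^\times X_{ij}(u_{i\ell}+u_{jk}-\gamma_{k\ell}).\tag{14}$$

We have $P^\perp\bar AP^\perp=0$, and the entries of $P^\perp XP^\perp$ are at most $2\kappa/n$ in absolute value. The full decomposition therefore gives

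$$|\langle P^\perp AP^\perp,X\rangle|\le(1+\delta)\rho\operatorname{tr}(P^\perp X)+2\kappa^{-\delta/2}.\tag{15}$$

The last term is $e^{-\omega(J)}$, because $\log\kappa/d\to\infty$.

**Step 2: the upper bound.** Let $X\in\mathcal F_\kappa$. Put $t=\rho+2\delta\gamma$ and $w_{k\ell}=\gamma_{k\ell}-t\ge\epsilon\gamma/3$. We use the identity

$$u_{i\ell}+u_{jk}-\gamma_{k\ell}=t+\frac{(u_{i\ell}-t)(u_{jk}-t)}{w_{k\ell}}-\frac{(u_{i\ell}-\gamma_{k\ell})(u_{jk}-\gamma_{k\ell})}{w_{k\ell}}.\tag{16}$$

The first term contributes $-t\Delta(X)$ to (14).

For the third term, let $x^{k\ell}$ have entries $u_{i\ell}-\gamma_{k\ell}$ on $C_k$ and zero elsewhere. This vector lies in the range of $P^\perp$. Also $\mathbb E\|x^{k\ell}\|^2\le m\operatorname{Var}\xi_{i\ell}\le md$, so w.h.p. $\|x^{k\ell}\|^2\le md\sqrt J$. The contribution to (14) is then

$$\sum_{k\ne\ell}\frac{(x^{k\ell})^TXx^{\ell k}}{mw_{k\ell}}\le\frac{Cd\sqrt J}{\gamma}\operatorname{tr}(P^\perp X)=o(\gamma)\,\Delta(X).$$

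The second term of (16) is nonnegative unless $i$ or $j$ belongs to

$$D=\{i:\ \min_\ell\xi_{i\ell}\le t+1\}.$$

Its absolute value is at most $C\gamma z_iz_j$, where $z_i=2+\max_\ell|\xi_{i\ell}|/\gamma$. Bernstein's inequality and $J\le\gamma$ give $\mathbb P(z_i>y)\le Ce^{-cyJ}$ for $y\ge5$. Hence w.h.p.

$$\frac1n\sum_iz_i^2\mathbf 1\{z_i>J\}\le e^{-\omega(J)}.$$

Now use $z_iz_j\le J^2+z_i^2\mathbf 1\{z_i>J\}+z_j^2\mathbf 1\{z_j>J\}$ and the unit row sums of $X$. Combining the three contributions with (15), we obtain w.h.p., for all $X\in\mathcal F_\kappa$,

$$\frac{\langle A,X-X_0\rangle}\gamma\le-\frac\delta2\Delta(X)+CJ^2\mu(X)+e^{-\omega(J)},\qquad\mu(X):=\frac1m{\sum}^\times X_{ij}\mathbf 1\{i\in D\}.\tag{17}$$

By Lemma 6 and Markov's inequality, w.h.p.

$$|D|/n\le e^{-\mathcal I(\rho)+C\delta J}.\tag{18}$$

For $X=\hat X$ the left side of (17) is nonnegative, and $\mu(\hat X)\le|D|/m$. Therefore

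$$\|\hat X-X_0\|_F^2\le2\Delta(\hat X)\le e^{-\mathcal I(\rho)+C\delta J}.$$

Since $\mathcal I(\rho)\asymp J$ and $\delta$ is arbitrary, this is the upper bound.

**Step 3: the lower bound.** We move low margin nodes partly into another cluster, which frees trace worth $\beta$ per unit. Put

$$t'=\rho-2\delta\gamma,\qquad D'=\{i\in C_1:\ \xi_{i2}\le t'-1\},\qquad q=|D'|/m.$$

The margins of two nodes $i,j$ are independent given $A_{ij}$. The events $i\in D'$ and $j\in D'$ thus have covariance at most $d/n$, and $\operatorname{Var}|D'|=O(nd)$. By Lemma 6, $\mathbb E|D'|=n^{1-o(1)}$. Chebyshev's inequality and Lemma 6 give, w.h.p.,

$$q\ge e^{-\mathcal I(\rho)-C\delta J}.\tag{19}$$

Let $s=\delta/4$, and define

$$y_1=\mathbf 1_{C_1}-s\mathbf 1_{D'},\qquad y_2=\mathbf 1_{C_2}+s\mathbf 1_{D'},\qquad y_k=\mathbf 1_{C_k}\ \ (k\ge3),\qquad X_1=\sum_k\frac{y_ky_k^T}{\mathbf 1^Ty_k}.$$

The matrix $X_1$ is positive semidefinite and doubly stochastic, with entries at most $3/m$. So $X_1\in\mathcal G_\kappa$. Outside the diagonal blocks, its only nonzero entries lie between $D'$ and $C_2$, and they equal $s/(m(1+sq))$. Direct calculation gives

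$$\Delta_1:=\Delta(X_1)=\frac{2sq}{1+sq}\ge sq,\qquad\operatorname{tr}(P^\perp X_1)=\frac{2s^2q(1-q)}{1-s^2q^2}\le s\Delta_1.$$

In particular, $r-\operatorname{tr}X_1\ge(1-s)\Delta_1$.

We have $\sum_{j\in C_2}(u_{j1}-\gamma_{12})=0$, and $u_{i2}\le t'$ on $D'$. So (14) and (15) give

$$\langle A,X_1-X_0\rangle\ge-(t'+2s\rho)\Delta_1-e^{-\omega(J)}.$$

Apply (3) to $X_1$, with $\beta\ge(1-s)\rho$ from Lemma 2:

$$\langle A,\hat X-X_0\rangle\ge\big[(1-s)^2\rho-t'-2s\rho\big]\Delta_1-e^{-\omega(J)}\ge\frac{\delta^2\gamma q}4-e^{-\omega(J)}.$$

Comparing with (17) and using (19), we get $\mu(\hat X)\ge c\delta^2q/J^2$.

On the other hand, $X_0$ vanishes on the entries that define $\mu$. By Cauchy–Schwarz,

$$\mu(\hat X)\le r\sqrt{|D|/n}\;\|\hat X-X_0\|_F.$$

With (18) and (19), this yields

$$\|\hat X-X_0\|_F^2\ge\frac{c\,\delta^4q^2}{J^4\,|D|/n}\ge e^{-\mathcal I(\rho)-C\delta J}.$$

As $\delta$ is arbitrary, the lower bound follows.

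**Step 4: other caps.** Choose $L_n\to\infty$ so slowly that $L_n=o(J)$ and $dL_n\log L_n\le\log n$. The cap

$$\kappa'=\max\{\kappa,\ \exp(dL_n\log L_n)\}$$

is loose and at most $n$. Its price is $\rho'=\max\{\rho,\sqrt{dL_n}\}=\rho+o(\gamma)$. Step 2 used only feasibility and the inequality $\langle A,\hat X\rangle\ge\langle A,X_0\rangle$. It therefore applies to $\hat X\in\mathcal F_\kappa\subseteq\mathcal F_{\kappa'}$, with $\epsilon/2$ in place of $\epsilon$. By (13), $\mathcal I(\rho')=(1+o(1))\mathcal I(\rho)$, which gives the upper bound for every cap. ∎
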